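# Which feature wins? Fixation, non-convergence and a noise threshold for feature-weighted clustering with inner product induced norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Saha and Das (2017) proposed a clustering algorithm that learns feature weights together with a norm-inducing matrix of fixed determinant. We ask which features its weights select, for the power weights used in their experiments. We show that the weight update is a replicator equation which sees the data only through the relative gain array $S\circ S^{-1}$ of a cluster's scatter matrix $S$. For fixed memberships, almost every start puts all the limiting weight on one feature. With cluster-specific weights, almost every hard clustering run on almost every data set either degenerates or changes its partition infinitely often. With shared weights, we find a sharp threshold for the number of noise features that the algorithm tolerates. If the informative features have correlation matrix $\Omega$, satisfying a sign condition, the threshold is $\max_l l^{\kappa_l}$, where $\kappa_1\ge\kappa_2\ge\cdots$ are the diagonal entries of $(\Omega\circ\Omega^{-1})^{-1}$. Above it, random initial weights make the algorithm abandon the true partition, however well separated the clusters are.

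**Keywords** Feature weighting · Inner product induced norm · Hard and fuzzy clustering · Relative gain array · Replicator dynamics · Convergence analysis

## 1 Introduction

A partitional clustering algorithm can adapt its dissimilarity measure in two familiar ways. It can learn a positive definite matrix for each cluster, to follow the cluster's shape (Gustafson and Kessel 1978). It can also learn a weight for each feature, to suppress noise (Huang et al. 2005). Saha and Das (2017) combined the two. In their algorithm a matrix $\Sigma$ of fixed determinant is multiplied on both sides by a diagonal matrix of weights, and the two are optimized in turn.

The matrix step can undo every effect of the weights except their effect on the determinant. The objective function therefore does not tell us which features the algorithm prefers, and any preference must come from the iteration itself. This article asks what that preference is. The main contributions are the following.

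1. We reduce the weight update exactly to a selection equation (Theorem 1). From uniform weights, the algorithm is the Gustafson–Kessel (GK) algorithm. From any other positive weights, the conclusion of the convergence theorem of Saha and Das fails (Corollary 1).
2. For fixed memberships, we prove that a convex fitness function increases, that every orbit converges, and that almost every orbit selects a single feature (Theorem 2). The largest possible fitness is attained exactly by features that are uncorrelated with all the others (Proposition 1).
3. With cluster-specific weights, we prove that the hard partition generically never stabilizes, in any dimension (Theorem 3). In the plane, memberships can converge to a nondegenerate limit only if all clusters have the same absolute correlation (Theorem 4).
4. With shared weights, we determine the noise threshold (Theorem 5). For example, $d_1$ informative features with common correlation $\gamma$ withstand $d_1^{1-\gamma+o(1)}$ noise features, whatever the weight exponent.

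Section 2 reviews the background, and Sect. 3 derives the selection equation. Section 4 analyses it for fixed memberships. Sections 5 and 6 treat the full algorithm with cluster-specific and shared weights. Section 7 compares the results with earlier work, and Sect. 8 concludes.

## 2 Background

### 2.1 Feature weighting

In weighted $k$-means, the weight of a feature is a decreasing function of its within-cluster dispersion (Huang et al. 2005). Chakraborty and Das (2019) proved strong consistency for algorithms of this type. For the Minkowski version, de Amorim and Makarenkov (2026) proved finite convergence and bounded the weights of highly dispersed features. These methods learn no full matrix. Lapidot (2018) showed that $k$-means with cluster-specific Mahalanobis distances needs constraints on the matrices to converge. Daniilidis et al. (2025) analysed a weighting method that is a replicator equation by design, and proved that it converges to an interior equilibrium.

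### 2.2 Selection equations and the relative gain array

The classical selection equation is $w_l\mapsto w_l(Kw)_l/w^TKw$, with $K$ symmetric and nonnegative. Its mean fitness increases (Kingman 1961; Baum and Eagon 1967), and its orbits converge (Losert and Akin 1983). Mehta et al. (2015) proved almost sure fixation in a two-population model, and Panageas et al. (2019) proved that multiplicative weights with small steps avoid strict saddles.

For positive definite $S$, the Hadamard product $\Phi(S)=S\circ S^{-1}$ is the *relative gain array* (Bristol 1966). It depends only on the correlation matrix of $S$, and it satisfies $\Phi(S)\mathbf 1=\mathbf 1$. It also satisfies $\Phi(S)\succeq I$ (Fiedler 1961). Indeed, with $D_y=\operatorname{diag}(y)$, Schur's eigenvalue inequality gives

$$y^T\Phi(S)y=\operatorname{tr}(D_yS^{-1}D_yS)=\|S^{-1/2}D_yS^{1/2}\|_F^2\ge\|y\|^2. \tag{1}$$

### 2.3 Notations

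Powers, quotients and inequalities of vectors are taken entrywise. We write $|w|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean or operator norm, and we put $P(w)=\prod_l w_l$. The probability simplex in $\mathbb R^d$ is $\mathcal H$, its relative interior is $\mathcal H^\circ$, and its vertices are $e_1,\dots,e_d$. "Null" and "almost every" refer to Lebesgue measure. Throughout, $d\ge2$ and $\beta>1$, and

$$a=1-\frac1\beta\in(0,1),\qquad p=\frac{2}{1+a}=\frac{2\beta}{2\beta-1}\in(1,2).$$

## 3 The weight update as a selection equation

### 3.1 Problem formulation

We study the instance $h(x)=x$, $g(x)=x^\beta$ of the scheme of Saha and Das, which is the one used in all their experiments. For data $x_1,\dots,x_n\in\mathbb R^d$, $c\ge2$ clusters and a fuzzifier $m\ge1$, the objective is

$$f=\sum_{i=1}^n\sum_{j=1}^c u_{ij}^m\,(x_i-z_j)^TA_j(x_i-z_j),\qquad A_j=D_{w_j}^\beta\,\Sigma_j\,D_{w_j}^\beta. \tag{2}$$

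Each row of $U=(u_{ij})$ is a probability vector, $\Sigma_j\succ0$ has prescribed determinant $\rho_j$, and $w_j\in\mathcal H$. Iteration $t\ge1$ minimizes $f$ over $U$, the $z_j$, the $\Sigma_j$ and the $w_j$, in that order. For $m=1$ the memberships form a hard partition.

In the *local version*, which is their Algorithm 2, each cluster has its own weights. In the *shared version*, considered in their Sect. 7, $w_1=\dots=w_c$. Initial weights are always in $\mathcal H^\circ$. As in their convergence theorem, we study the infinite sequence of iterates.

After the centre step, $z_j$ is the weighted mean of cluster $j$, and the scatter matrix is $S_j=\sum_i u_{ij}^m(x_i-z_j)(x_i-z_j)^T$. The matrix step minimizes $\operatorname{tr}(\Sigma_jB)$ with $B=D_{w_j}^\beta S_jD_{w_j}^\beta$. If $B\succ0$, the unique solution is $(\rho_j\det B)^{1/d}B^{-1}$. If $B$ is singular, the minimum is either not attained or, when $B=0$, not unique. We call a run *regular* if every $S_j$ is nonsingular at every iteration.

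### 3.2 The selection map

**Definition 1** A symmetric matrix $\Phi$ is *admissible* if $\Phi\succeq I$ and $\Phi\mathbf 1=\mathbf 1$. For such $\Phi$ and $w\ge0$, let $r(w)$ be the maximizer over $y\ge0$ of

$$\sum_l w_ly_l^{1/\beta}-\frac1{2\beta}\,y^T\Phi y. \tag{3}$$

The function (3) is strictly concave and tends to $-\infty$ at infinity. So $r(w)$ exists, is unique, and is continuous in $(w,\Phi)$. The slope at $y_l=0$ is infinite when $w_l>0$, and the optimality conditions are

$$r\ge0,\qquad \Phi r\ge0,\qquad r^a\circ\Phi r=w. \tag{4}$$

Put

$$F(w)=w\circ r(w)^{1/\beta}=r(w)\circ\Phi r(w). \tag{5}$$

This map is homogeneous of degree $p$ and preserves supports. For $w\ne0$ define the *selection map* $T$, the *gain* $\hat r$ and the *fitness* $N$ by

$$T(w)=\frac{F(w)}{|F(w)|},\qquad \hat r(w)=\frac{r(w)}{|F(w)|^\beta},\qquad N(w)=\max_{y\ge0,\;y^T\Phi y\le1}\ \sum_l w_ly_l^{1/\beta}.$$

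The fitness is a maximum of linear functions of $w$, so it is convex.

**Lemma 1** *We have $|F(w)|=N(w)^p$. For $w\in\mathcal H$, the gain $\hat r$ is the unique minimizer of $y^T\Phi y$ subject to $y\ge0$ and $\sum_l w_ly_l^{1/\beta}=1$. The minimum is $\lambda(w)=N(w)^{-2\beta}$, and*

$$T(w)=w\circ\hat r^{1/\beta},\qquad \hat r^a\circ\Phi\hat r=\lambda w,\qquad 1\le\|\hat r\|_\infty^2\le\|\hat r\|^2\le\lambda\le d. \tag{6}$$

*Proof* The ratio $R(y)=\sum_l w_ly_l^{1/\beta}/(y^T\Phi y)^{1/(2\beta)}$ is constant on rays, and the maximum of (3) on the ray through $y$ is $R(y)^p/p$. Hence the ray through $r(w)$ is the only one that maximizes $R$. By (5), $N(w)=R(r(w))=|F(w)|^{1/p}$.

The point of this ray that satisfies the constraint is $\hat r$, which proves the minimizing property. The two identities in (6) are rescalings of (5) and (4). The constraint forces $\|\hat r\|_\infty\ge1$, and the feasible point $y=\mathbf 1$ gives $\lambda\le d$. □

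**Theorem 1** *In a regular run,*

$$w_j^{(t)}=T\big(w_j^{(t-1)}\big),\qquad A_j^{(t)}=(\rho_j\det S_j)^{1/d}\,P\big(w_j^{(t-1)}\big)^{2\beta/d}\,D_{\hat r}S_j^{-1}D_{\hat r}, \tag{7}$$

*where $S_j=S_j^{(t)}$ and $\hat r=\hat r(w_j^{(t-1)})$. In the local version, $T$ and $\hat r$ are formed with $\Phi=\Phi(S_j)$. In the shared version, $\Phi$ is the convex combination of the $\Phi(S_j)$ with coefficients proportional to $(\rho_j\det S_j)^{1/d}$.*

*Proof* Let $w$ be the old weight vector of cluster $j$, and let $v_j=(\rho_j\det S_j)^{1/d}P(w)^{2\beta/d}$. The matrix step gives $\Sigma_j=v_jD_w^{-\beta}S_j^{-1}D_w^{-\beta}$. For a candidate $w'$ put $y=(w'/w)^\beta$. Then $A_j=v_jD_yS_j^{-1}D_y$, and by (1) the cluster contributes $v_j\,y^T\Phi(S_j)y$ to $f$. The constraint $w'\in\mathcal H$ is that of Lemma 1. □

Thus, in the local version, the weight update ignores both the variances of the features and the distances between clusters.

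Theorem 8 of Saha and Das asserts that every run reaches, or has a subsequence converging to, a point of a set $\mathcal T$. This set consists of the blockwise minimizers of $f$ that are strict in the centres, the matrices and the weights.

**Corollary 1** *For $w\in\mathcal H^\circ$ we have $P(Tw)\le P(w)$, with equality only at $w=\mathbf 1/d$, which is fixed by $T$. A run with uniform initial weights is a run of the GK algorithm. In any other regular run of the local version, no iterate and no accumulation point lies in $\mathcal T$.*

*Proof* By (6), $d\,P(\hat r)^{2/d}\le\|\hat r\|^2\le d$, so $P(Tw)/P(w)=P(\hat r)^{1/\beta}\le1$. Equality forces $\hat r=\mathbf 1$, and then $\lambda w=\mathbf 1$. Conversely, for uniform $w$ a constant vector solves (4). Then $\hat r=\mathbf 1$, and (7) is the GK update up to a factor common to all clusters.

At a point of $\mathcal T$, uniqueness of the optimal $\Sigma_j$ forces $w_j>0$ and $S_j\succ0$. Optimality of $w_j$ gives $Tw_j=w_j$, so $P(w_j)=d^{-d}$ for every $j$. But a nonuniform $w_j^{(0)}$ gives $P(w_j^{(t)})\le P(w_j^{(0)})<d^{-d}$ for all $t$. □

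## 4 Convergence analysis for fixed memberships

In this section $\Phi$ is a fixed admissible matrix and $K=\Phi^{-1}$.

**Lemma 2** *On the open orthant, $F$ is smooth and injective. Let $J$ be the Jacobian matrix of $\log w\mapsto\log F(w)$, and let $E=\operatorname{diag}(r/\Phi r)^{1/2}$. Then $J\mathbf 1=p\mathbf 1$ and $D_{F(w)}^{1/2}JD_{F(w)}^{-1/2}=I+H$, where $H$ is symmetric and*

$$(1-a)\big(aI+\|\Phi\|E^2\big)^{-1}\preceq H\preceq(1-a)\big(aI+E^2\big)^{-1}. \tag{8}$$

*On $\mathcal H^\circ$ the map $T$ is injective. In any chart $\xi_l=\log(w_l/w_k)$, $l\ne k$, its Jacobian determinant is $\det J/p>1$. In particular, preimages of null sets are null.*

*Proof* Let $M=D_{\Phi r}^{-1}\Phi D_r$, so that $D_{F(w)}^{1/2}MD_{F(w)}^{-1/2}=E\Phi E\succ0$. By (4) and (5), the derivatives of $\log w$ and $\log F$ with respect to $\log r$ are $aI+M$ and $I+M$. The inverse function theorem gives smoothness and

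$$J=(I+M)(aI+M)^{-1}=I+(1-a)(aI+M)^{-1}.$$

So $H=(1-a)(aI+E\Phi E)^{-1}$, which yields (8). Homogeneity gives $J\mathbf 1=p\mathbf 1$. The derivative of $T$ in the chart is the map induced by $J$ on $\mathbb R^d/\mathbb R\mathbf 1$, and all eigenvalues of $J$ exceed $1$.

If $r\circ\Phi r=\tilde r\circ\Phi\tilde r>0$, then $(r_l-\tilde r_l)(\Phi r-\Phi\tilde r)_l\le0$ for each $l$. Summing gives $r=\tilde r$. Hence $F$ is injective, and by homogeneity so is $T$. □

We also need the usual escape rate of a homogeneous map. By Lemma 1,

$$p^{-t}\log|F^tw|=\log|w|+\sum_{s<t}p^{-s}\log N\big(T^s(w/|w|)\big), \tag{9}$$

and $\log N$ is bounded on $\mathcal H$. Therefore

$$V(w)=\lim_{t\to\infty}|F^tw|^{1/p^t}$$

exists for $w\neq0$. It is positive, continuous and homogeneous of degree one, and $V(Fw)=V(w)^p$.

**Theorem 2** *Let $\Phi$ be admissible.*

(a) *For every $w\in\mathcal H$, $N(Tw)\ge N(w)\,(1+|Tw-w|^2)$.*

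(b) *Every orbit of $T$ converges to one of at most $2^d-1$ fixed points.*

(c) *For almost every $w\in\mathcal H$, the limit is a vertex.*

*Proof* (a) Let $\hat q=\hat r^{1/\beta}$, so that $\sum_l w_l\hat q_l=1$. The vector $N(w)^\beta\hat r$ is feasible in the definition of $N$. Hence

$$\frac{N(Tw)}{N(w)}\ge\sum_l w_l\hat q_l^2=1+\sum_l w_l(\hat q_l-1)^2\ge1+\Big(\sum_l w_l|\hat q_l-1|\Big)^2 .$$

(b) Let $w$ be a fixed point with support $\mathcal I$. Then $\hat r_l=1$ on $\mathcal I$. Off $\mathcal I$, (4) gives $(\Phi\hat r)_l\ge0$ and $\hat r_l(\Phi\hat r)_l=0$. So $\hat r$ is the unique minimizer of $y^T\Phi y$ subject to $y\ge0$ and $y_{\mathcal I}=\mathbf 1$, and it determines $w$ through (6). Each support thus carries at most one fixed point.

Since $N\le1$ on $\mathcal H$, part (a) shows that the steps of an orbit tend to zero. Its limit set is therefore connected and consists of fixed points, so it is a single point.

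(c) Take a fixed point whose support $\mathcal I$ has at least two elements. We show that its basin in $\mathcal H^\circ$ is null, and we may assume that this basin is nonempty. Rescale the fixed point to a vector $w^*$ with $V(w^*)=1$, so that $F(w^*)=w^*$. If $w$ is in the basin, then

$$F^t\big(w/V(w)\big)=T^tw/V(T^tw)\to w^*.$$

Write $q=r^{1/\beta}$ and $q^*=q(w^*)$. Then $q_l^*=1$ on $\mathcal I$. Off $\mathcal I$ we have $q_l^*\le1$, because those coordinates are positive along the orbit and tend to zero.

Pass to the coordinates $y=w^{1/2}$. By Lemma 2, the map $\tilde F(y)=F(y^2)^{1/2}$ has derivative $(I+H)D_q^{1/2}$ on the open orthant, and $\|H\|\le C:=(1-a)/a$. Let $y$ tend to $y^*=(w^*)^{1/2}$.

- For $l\in\mathcal I$, $E_{ll}^2\to1/w_l^*$. By (8), there is $\eta>0$ such that $H_{\mathcal I\mathcal I}\succeq2\eta I$ near $y^*$.
- For $l\notin\mathcal I$, either $r_l(w^*)=0$ and $q_l\to0$, or $r_l(w^*)>0$ and (4) gives $E_{ll}\to\infty$. In both cases $q_l\|He_l\|^2\le Cq_lH_{ll}\to0$, by (8).

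So, up to $o(1)$, column $l$ of the derivative is $(I+H)e_l$ for $l\in\mathcal I$ and $(q_l^*)^{1/2}e_l$ otherwise.

Put $\theta=\min(1,\eta/C)$ and $\varepsilon=\theta\eta/4$. Let $\mathcal O$ be the intersection of the open orthant with a sufficiently small ball around $y^*$. For $y,\tilde y\in\mathcal O$ put $\delta=y-\tilde y$ and $\delta'=\tilde F(y)-\tilde F(\tilde y)$. Integrating the derivative along the segment gives

$$\|\delta'_{\mathcal I}\|\ge(1+2\eta)\|\delta_{\mathcal I}\|-\varepsilon\|\delta\|,\qquad \|\delta'_{\mathcal I^c}\|\le C\|\delta_{\mathcal I}\|+\|\delta_{\mathcal I^c}\|+\varepsilon\|\delta\|.$$

Therefore

$$\|\delta'_{\mathcal I}\|-\theta\|\delta'_{\mathcal I^c}\|\ge(1+\eta/2)\big(\|\delta_{\mathcal I}\|-\theta\|\delta_{\mathcal I^c}\|\big).$$

If both orbits stay in the bounded set $\mathcal O$ forever, this forces $\|\delta_{\mathcal I}\|\le\theta\|\delta_{\mathcal I^c}\|$. The points whose orbits stay in $\mathcal O$ thus form a Lipschitz graph over a subset of $\mathbb R^{\mathcal I^c}$, of Hausdorff dimension at most $d-2$. Its image under $y\mapsto y^2/|y^2|$ is null in $\mathcal H$. The basin lies in the union of the preimages of this image under the maps $T^t$, so it is null by Lemma 2. □

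**Proposition 1** *The gain $r^{[k]}=\hat r(e_k)$ minimizes $y^T\Phi y$ subject to $y\ge0$ and $y_k=1$. If $Ke_k\ge0$, then*

$$r^{[k]}=Ke_k/K_{kk},\qquad N(e_k)^{2\beta}=K_{kk}.$$

*On $\mathcal H$ we have $N\le1$, with equality exactly at the vertices $e_k$ with $\Phi_{kk}=1$. For $\Phi=\Phi(S)$, these are the features that are uncorrelated with all the others.*

*Proof* The first claim is Lemma 1. Without the sign constraint the minimizer is $Ke_k/K_{kk}$, with value $1/K_{kk}$. By (6), $\lambda(w)=1$ forces $\hat r=e_k$ for some $k$, and then $w=e_k$ and $\Phi_{kk}=1$. The converse is immediate. Finally, $1/(S^{-1})_{kk}$ is the residual variance of feature $k$ after regression on the others. It equals $S_{kk}$ exactly when feature $k$ is uncorrelated with them. □

By (7), if $e_k$ wins, the shape of the learned norm tends to $D_{r^{[k]}}S^{-1}D_{r^{[k]}}$. A vanishing weight therefore need not mean a discarded feature. Uhlmann and Wang (2026, Theorem 1.1) proved that for $d\le6$ the matrix $\Phi(S)^{-1}$ is nonnegative, with positive entries exactly within the connected components of the graph of nonzero entries of $S$. So for $d\le6$ and $\Phi=\Phi(S)$, the limiting shape retains precisely the component of the winner.

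## 5 Cluster-specific weights

We now let the memberships move. By (7), the product $P(w_j)$ sets the scale of all distances to cluster $j$. Clusters can coexist only if these products decay together.

**Lemma 3** *Consider a regular run of the local version, with any $m\ge1$. Suppose that the memberships converge to a limit whose scatter matrices are nonsingular. Then $\log P(w_j^{(t)})-\log P(w_{j'}^{(t)})$ is bounded for all $j,j'$.*

*Proof* By (6) and (7), $\|A_j^{(t)}\|$ lies between two positive constant multiples of $P(w_j^{(t-1)})^{2\beta/d}$. Let $\mathrm{dist}_{ij}$ be the dissimilarities after iteration $t$, and let $u_{ij}$ be the next memberships. Comparing with the choice that gives $x_i$ wholly to cluster $j'$, we get $u_{ij}^m\mathrm{dist}_{ij}\le\mathrm{dist}_{ij'}$. Hence

$$\operatorname{tr}\big(A_j^{(t)}S_j^{(t+1)}\big)\le\sum_i u_{ij}^m\,\mathrm{dist}_{ij}\le\sum_i\mathrm{dist}_{ij'}\le C\|A_{j'}^{(t)}\|.$$

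The left side is at least a positive constant times $\|A_j^{(t)}\|$. Exchanging $j$ and $j'$ completes the proof. □

When the products decay geometrically, we can compare their rates. The next lemma handles faster decay.

**Lemma 4** *Let $\Phi$ be admissible. Suppose that $\mathcal Z=\{l:r^{[k]}_l=0\}$ is nonempty and that $(\Phi r^{[k]})_l>0$ on $\mathcal Z$. Then, for any real sequence $(b_t)$, the set of $w\in\mathcal H^\circ$ such that $T^tw\to e_k$ and $\log P(T^tw)-b_t$ is bounded is null.*

*Proof* Let $\nu=1/a$, so that $\nu>p$, and use the chart $\xi_l=\log(w_l/w_k)$. As $w\to e_k$, we have $E_{ll}\to0$ for $l\in\mathcal Z$. By (8), at least $|\mathcal Z|$ eigenvalues of $J$ are then at least $\nu-o(1)$. Another eigenvalue equals $p$, and the rest exceed $1$.

Fix $\omega$ with $\nu^{|\mathcal Z|-1}<\omega<\nu^{|\mathcal Z|}$. There is a neighbourhood $\mathcal O$ of $e_k$ on which $\det J/p\ge\omega$, $w_k\ge1/2$, and $(Tw)_l\ge w_l/C$ for $l\notin\mathcal Z$. Moreover, (6) gives $\hat r_l^a\ge w_l/C$, so after enlarging $C$ we have $(Tw)_l\ge w_l^\nu/C$ for every $l$.

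The set in question is covered by countably many Borel sets $\mathcal E$, each defined by integers $t_0,B$ and the conditions

$$\min_l(T^{t_0}w)_l\ge1/B,\qquad T^tw\in\mathcal O\ \text{ and }\ |\log P(T^tw)-b_t|\le B\quad\text{for all }t\ge t_0.$$

On $T^t\mathcal E$, with a constant $C'$ independent of $t$,

$$|\xi_l|\le C't\ \ (l\notin\mathcal Z),\qquad|\xi_l|\le C'\nu^t\ \ (l\in\mathcal Z),\qquad\Big|\sum_l\xi_l-b_t\Big|\le C'.$$

Integrating first over one coordinate in $\mathcal Z$ shows that $\operatorname{vol}(T^t\mathcal E)=O(t^d\nu^{t(|\mathcal Z|-1)})$. Since $T$ is injective, also $\operatorname{vol}(T^t\mathcal E)\ge\omega^{t-t_0}\operatorname{vol}(T^{t_0}\mathcal E)$. So $T^{t_0}\mathcal E$ is null, and hence so is $\mathcal E$. □

**Theorem 3** *Let $m=1$. For almost every data set in $\mathbb R^{nd}$ there is a null set of initial weights outside which every regular run of the local version changes its partition infinitely often. The null set does not depend on the initial centres and matrices.*

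*Proof* For $S\succ0$ let $\Phi=\Phi(S)$, $K=\Phi^{-1}$ and $\Gamma_k(S)=\prod_l(K_{lk}/K_{kk})$. We require that the scatter matrices of all subsets of at least $d+1$ data points be nonsingular and satisfy:

- (G1) $\Phi_{l\mathcal Y}\Phi_{\mathcal Y\mathcal Y}^{-1}e_k\ne0$ whenever $k\in\mathcal Y\subset\{1,\dots,d\}$ and $l\notin\mathcal Y$;
- (G2) $\Gamma_k(S)\ne\Gamma_{k'}(S')$ for all $k,k'$, whenever $S$ and $S'$ come from disjoint subsets.

These conditions say that finitely many rational functions of the data do not vanish. None of the functions is identically zero. Indeed, every positive definite matrix is the scatter matrix of some configuration of any given size at least $d+1$. For $S=I+\mathbf 1\mathbf 1^T$, the off-diagonal entries of $\Phi$ equal $-1/(d+1)$ and all its principal submatrices have positive inverses. This gives (G1) and $\Gamma_k(S)>0$, whereas $\Gamma_{k'}(I)=0$. So almost every data set meets the requirements.

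Let $\mathcal Y$ be the support of $r^{[k]}$. By (6), $\Phi_{\mathcal Y\mathcal Y}r^{[k]}_{\mathcal Y}=\lambda e_k$. Hence (G1) and (4) give $(\Phi r^{[k]})_l>0$ for $l\notin\mathcal Y$. If $r^{[k]}>0$, the same identity gives $P(r^{[k]})=\Gamma_k(S)$.

Fix two disjoint subsets, with selection maps $T_1$ and $T_2$. We claim that the Borel set of pairs $(w,w')$ for which

$$\log P(T_1^tw)-\log P(T_2^tw')\ \text{ is bounded} \tag{10}$$

is null. By Theorem 2, we may assume that $T_1^tw\to e_k$ and $T_2^tw'\to e_{k'}$. The ratio $P(T_1^{t+1}w)/P(T_1^tw)$ tends to $P(r^{[k]})^{1/\beta}$, and similarly for $T_2$. Condition (10) forces the two limits to agree, and by (G2) they must both be zero. For each fixed $w'$, Lemma 4 with $b_t=\log P(T_2^tw')$ now confines $w$ to a null set. Fubini's theorem proves the claim.

There are only countably many eventually constant sequences of partitions. Fix one, constant from time $t_0$. In a regular run that follows it, Lemma 3 shows that $(w_1^{(t_0)},w_2^{(t_0)})$ satisfies (10). Each $w_j^{(t_0)}$ is the image of $w_j^{(0)}$ under a fixed composition of selection maps. By Lemma 2, the initial weights lie in a null set. □

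The theorem is not vacuous. The Appendix gives an open set of data sets and initial weights for which the run is regular and one point changes cluster forever.

In the plane we can also treat fuzzy memberships.

**Theorem 4** *Let $d=2$ and $m\ge1$, and consider a regular run of the local version with no $w_j^{(0)}$ uniform. In each cluster, the initially larger weight increases at every iteration, whatever the data. If the memberships converge to a limit with nonsingular scatter matrices, then this weight tends to $1$, and the correlation coefficients $\gamma_j$ of the limiting clusters satisfy*

$$|\gamma_1|=\dots=|\gamma_c|.$$

*Proof* In the chart $\xi=\log(w_1/w_2)$, every selection map fixes $0$ and has derivative greater than $1$, by Corollary 1 and Lemma 2. This proves the first claim and shows that the weights converge. If the memberships converge as stated, the limit of $w_j^{(t)}$ is a nonuniform fixed point of the limiting map. It is therefore a vertex, say $e_1$. For correlation $\gamma$,

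$$\Phi=\frac1{1-\gamma^2}\begin{pmatrix}1&-\gamma^2\\-\gamma^2&1\end{pmatrix},\qquad r^{[1]}=(1,\gamma^2). \tag{11}$$

So $P(w_j^{(t)})/P(w_j^{(t-1)})\to|\gamma_j|^{2/\beta}$. By Lemma 3, these limits agree. □

## 6 Shared weights and the noise threshold

With shared weights, the factor $P(w)^{2\beta/d}$ in (7) is common to all clusters, and the obstruction of Sect. 5 disappears. We can then ask whether an informative feature or a noise feature wins.

**Definition 2** An admissible matrix $\Phi$ is *concordant* if its off-diagonal entries are nonpositive. Number the features so that $\kappa_l=(\Phi^{-1})_{ll}\in(0,1]$ is nonincreasing in $l$. The *noise tolerance* of $\Phi$ is

$$\tau=\max_l\ l^{\kappa_l}.$$

The matrix $\Phi(S)$ is concordant exactly when no correlation has the opposite sign to the corresponding partial correlation. This covers Gaussian covariances that are totally positive up to sign changes, including tree and one-factor models (Lauritzen et al. 2019).

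### 6.1 The escape rate of random weights

**Lemma 5** *Let $\Phi$ be concordant.*

(a) *The maps $F$ and $V$ are order preserving, $F(\mathbf 1)=\mathbf 1$, and $\max_l\kappa_lw_l\le V(w)\le\|w\|_\infty$.*

(b) *If $\kappa_l\le\kappa$ on the support of $v\ge0$, then $|F^tv|^{1/p^t}\le(\kappa+p^{-t})|v|$.*

(c) *There is a doubly stochastic matrix $Q$ such that, whenever $0\le v\le w\le\mathbf 1$,*

$$F^tw-F^tv\le2^t\big(Q^t(w-v)\big)^{(p-1)^t}.$$

*Proof* Write $\Phi=I+L$. Then $L$ is the Laplacian of a graph with nonnegative edge weights, so $(I+sL)^{-1}$ is doubly stochastic for every $s>0$. We first prove a comparison principle:

$$y\ge0,\quad\Phi y\ge0,\quad y^a\circ\Phi y\ge w\quad\Longrightarrow\quad r(w)\le y. \tag{12}$$

Otherwise $r-y$ has a positive maximum at some $l$, and $(\Phi(r-y))_l\ge r_l-y_l>0$. Then $w_l=r_l^a(\Phi r)_l>y_l^a(\Phi y)_l\ge w_l$, a contradiction. It follows from (12) that $r$ is order preserving and that $r(v+v')\le r(v)+r(v')$.

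(a) Monotonicity passes from $r$ to $F$ and $V$. Since $r(\mathbf 1)=\mathbf 1$, we have $F(\mathbf 1)=\mathbf 1$ and $V(\mathbf 1)=1$. Proposition 1, (9) and the identity $\sum_{s<t}p^{-s}=2\beta(1-p^{-t})$ give $V(e_l)=\kappa_l$. Now compare $w$ with $w_le_l$ and with $\|w\|_\infty\mathbf 1$.

(b) By convexity, $N\le\kappa^{1/(2\beta)}$ on the face spanned by the support of $v$. So (9) gives $|F^tv|^{1/p^t}\le\kappa^{1-p^{-t}}|v|$. The arithmetic–geometric mean inequality gives $\kappa^{1-p^{-t}}\le\kappa+p^{-t}$.

(c) Put $\zeta=w-v$, $r=r(\zeta)$ and $y=r^{1+a}$. Convexity gives $y_l-y_k\le(1+a)r_l^a(r_l-r_k)$. Hence

$$y+\frac{Ly}{1+a}\le r^a\circ(r+Lr)=\zeta .$$

With $\Pi=(I+L/(1+a))^{-1}$ this gives $y\le\Pi\zeta$, that is, $r(\zeta)^{1/\beta}\le(\Pi\zeta)^{p-1}$. Subadditivity gives $r(w)^{1/\beta}-r(v)^{1/\beta}\le r(\zeta)^{1/\beta}$. Since $v$, $\zeta$ and $r(w)$ are at most $\mathbf 1$,

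$$Fw-Fv\le\zeta+(\Pi\zeta)^{p-1}\le\zeta^{p-1}+(\Pi\zeta)^{p-1}\le2(Q\zeta)^{p-1},\qquad Q=\tfrac12(I+\Pi).$$

By (a), the iterates stay ordered and stay in $[0,1]^d$. Induction on $t$, with Jensen's inequality for the rows of $Q$, completes the proof. □

The next lemma shows that the lower bound in part (a) is asymptotically exact for random weights.

**Lemma 6** *Let $w\in\mathbb R^d$ have independent standard exponential entries. For every $\varepsilon>0$,*

$$\Pr\big(|V(w)-\log\tau|>\varepsilon\log d\big)\to0\qquad(d\to\infty),$$

*uniformly over all concordant matrices of order $d$.*

*Proof* Let $l$ attain the maximum in Definition 2. Then $V(w)\ge\kappa_l\max_{k\le l}w_k$, and $\Pr(\max_{k\le l}w_k<\log l-x)\le\exp(-e^x)$. This proves the lower bound.

For the upper bound, let $\Lambda=\log d$ and assume $\varepsilon<1/2$. Fix $t$ with $p^{-t}\le\varepsilon$, put $b=((p-1)/p)^t$, and fix $\delta>0$ with $2^{t+1}(3\delta)^b\le\varepsilon$. Let

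$$\mathcal I_l=\{k:(Q^t)_{lk}\ge\delta\},\qquad\bar\kappa_l=\max_{k\in\mathcal I_l}\kappa_k,$$

with $\bar\kappa_l=0$ if $\mathcal I_l$ is empty. Since $Q^t$ is doubly stochastic, each $\mathcal I_l$ has at most $1/\delta$ elements, and each $k$ belongs to at most $1/\delta$ of these sets. We claim that, with probability tending to one, the following hold for all $l$:

$$w_l\le2\Lambda,\qquad\sum_{k\notin\mathcal I_l}(Q^t)_{lk}w_k\le6\delta\Lambda,\qquad(\bar\kappa_l+\varepsilon)\sum_{k\in\mathcal I_l}w_k\le\frac{\log\tau+2\varepsilon\Lambda}{1-\varepsilon}. \tag{13}$$

The first inequality fails for some $l$ with probability at most $1/d$.

Let $X$ be the sum in the second. Its coefficients are below $\delta$ and add up to at most $1$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, we get $\mathbb E\,e^{X/(2\delta)}\le e^{1/\delta}$. The total failure probability is thus at most $e^{1/\delta}d^{-2}$.

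For the third, suppose $\mathcal I_l$ is nonempty and choose $k\in\mathcal I_l$ with $\kappa_k=\bar\kappa_l$. Markov's inequality gives $\Pr(\sum_{i\in\mathcal I_l}w_i>x)\le\varepsilon^{-1/\delta}e^{-(1-\varepsilon)x}$. Since $\log\tau\ge\kappa_k\log k$,

$$\frac{\log\tau+2\varepsilon\Lambda}{\kappa_k+\varepsilon}\ge\log k+\frac{\varepsilon\Lambda}{2}.$$

The total failure probability is therefore at most $\delta^{-1}\varepsilon^{-1/\delta}d^{-\varepsilon/2}\sum_{k\le d}1/k$, which tends to zero.

Assume (13). Apply Lemma 5(c) to $w/(2\Lambda)$ and its restriction to $\mathcal I_l$, take $p^t$-th roots, and use Lemma 5(b). Since $\log\tau\le\Lambda$, this gives

$$(F^tw)_l^{1/p^t}\le(\bar\kappa_l+\varepsilon)\sum_{k\in\mathcal I_l}w_k+2^{t+1}(3\delta)^b\Lambda\le\log\tau+7\varepsilon\Lambda$$

for every $l$. Finally, $V(w)=V(F^tw)^{1/p^t}\le\|F^tw\|_\infty^{1/p^t}$ by Lemma 5(a). As $\varepsilon$ is arbitrary, the lemma follows. □

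### 6.2 The threshold

Consider data with $d_1$ informative features and $d_0\ge1$ noise features. The data have a true partition into $c$ groups with means $z_j$, and we assume the following.

- (M1) Every group has scatter matrix $S=\Omega\oplus I_{d_0}$, where $\Omega\succ0$ is a correlation matrix of order $d_1$ and $\Phi(\Omega)$ is concordant.
- (M2) Every informative feature $l$ separates the groups: $|z_{jl}-z_{j'l}|\ge\Delta$ for $j\ne j'$, where $\Delta^2>4(d_0+1)\|\Omega\|\,\|\Phi(\Omega)\|$.
- (M3) No noise feature $l$ reproduces the partition: some point $x_i$ of some group $j$ has $|x_{il}-z_{j'l}|<|x_{il}-z_{jl}|$ for some $j'$.

The unit diagonal in (M1) is only a choice of units. There is no upper bound on $\Delta$.

**Theorem 5** *Assume (M1)–(M3), and let $\tau$ be the noise tolerance of $\Phi(\Omega)$. Run the shared version with $m=1$ and equal $\rho_j$. Let $U^{(1)}$ be the true partition, and draw $w^{(0)}$ uniformly at random from $\mathcal H$. Fix $\beta>1$ and $\varepsilon>0$. The following hold with probability tending to one as $d_1\to\infty$, uniformly over the data.*

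(a) *If $d_0\le\tau d_1^{-\varepsilon}$, the run keeps the true partition forever, and the weights converge to the vertex of an informative feature.*

(b) *If $d_0\ge\tau d_1^{\varepsilon}$, the run leaves the true partition.*

*The unweighted GK algorithm keeps the true partition for every $d_0$.*

*Proof* As long as the partition is the true one, $w^{(t)}=T^tw^{(0)}$ with $\Phi=\Phi(\Omega)\oplus I$. By (7), all clusters then use the same multiple of $B=D_{\hat r}S^{-1}D_{\hat r}$.

We first show that the partition survives the next membership step if the informative features carry at least $1/(d_0+1)$ of the weight $w^{(t)}$. Let $y$ be the informative part of $\hat r$. By (6), $\hat r\circ\Phi\hat r=\lambda w^{(t)}$, so $y^T\Phi(\Omega)y\ge\lambda/(d_0+1)$. In the norm induced by $B$, the squared distance between two centres is at least

$$\frac{\Delta^2\|y\|^2}{\|\Omega\|}\ge\frac{\Delta^2\lambda}{(d_0+1)\|\Omega\|\,\|\Phi(\Omega)\|}>4\lambda.$$

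The squared distance from a point to its own centre is at most $\operatorname{tr}(BS)=\lambda$. Hence no point moves. Uniform weights satisfy the condition, which proves the claim about the GK algorithm.

Now represent $w^{(0)}$ as a normalized vector $(v,v')$ of independent standard exponentials, with $v$ the informative part. Let $F_\Omega$ and $V_\Omega$ be formed with $\Phi(\Omega)$. The problem (3) splits over the blocks, so

$$F^t(v,v')=\big(F_\Omega^tv,\ (v')^{p^t}\big).$$

Almost surely $v'$ has a unique largest entry $v'_l$.

Suppose $V_\Omega(v)>v'_l$. By Lemma 5(a), $|F_\Omega^tv|\ge V_\Omega(v)^{p^t}>(v'_l)^{p^t}$. So the informative weight is always at least $1/(d_0+1)$, and it tends to $1$. The partition never changes, and by Theorem 2 the limit is almost surely an informative vertex.

Suppose $V_\Omega(v)<v'_l$ and that the partition never changes. Then $w^{(t)}\to e_l$ and $\hat r\to r^{[l]}=e_l$, so $B\to e_le_l^T$. By (M3), some point is eventually strictly nearer to another centre, a contradiction.

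Finally, $v'_l-\log d_0$ is bounded in probability, uniformly in $d_0$. By Lemma 6, $V_\Omega(v)=\log\tau+o(\log d_1)$ in probability. These estimates give (a) and (b). □

A small stopping tolerance does not prevent case (b). The weight step multiplies $f$ by $\lambda(w^{(t-1)})/d$. While the partition is unchanged, Theorem 2(a) bounds this factor by $\lambda(w^{(0)})/d$, which is less than $1$ for nonuniform $w^{(0)}$. So the relative-decrease test of Saha and Das is not triggered during that time if its tolerance is below $1-\lambda(w^{(0)})/d$.

### 6.3 Examples

**Table 1** Noise tolerance for fixed $0<\gamma<1$

| Informative features | $\tau$ |
|---|---|
| Uncorrelated | $d_1$ |
| Independent pairs with correlation $\gamma$ | $d_1^{1/(1+\gamma^2)}$ |
| Common correlation $\gamma$ | $d_1^{1-\gamma+o(1)}$ |
| $\Omega_{kl}=\gamma^{\lvert k-l\rvert}$ | $d_1^{\sqrt{(1-\gamma^2)/(1+3\gamma^2)}+o(1)}$ |

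The second row follows from (11). In the third, $\Phi=I+\theta(I-\mathbf 1\mathbf 1^T/d_1)$ with

$$\theta=\frac{d_1\gamma^2}{(1-\gamma)(1+(d_1-1)\gamma)}\to\frac{\gamma}{1-\gamma},$$

so $\kappa_l\to1-\gamma$. In the fourth, $\Phi=I+\theta L$, where $L$ is the Laplacian of a path and $\theta=\gamma^2/(1-\gamma^2)$. The diagonal entries of the inverse tend to $(1+4\theta)^{-1/2}$ as the distance from the ends of the path grows.

Correlation among the informative features thus lowers the tolerance by a power of $d_1$. In the last three rows, a vanishing proportion of noise features is enough to defeat the algorithm.

## 7 Relationship with the existing results

### 7.1 Relation with the earlier convergence analysis

The proof of Theorem 8 in Saha and Das (2017) applies Zangwill's theorem and treats $\{\Sigma\succ0:\det\Sigma=\rho\}$ as compact. This set is unbounded for $d\ge2$. Corollary 1 shows that, for the instance studied here, no other proof can rescue the conclusion. Theorem 3 shows that the weaker conclusion of an eventually constant hard partition also fails generically.

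Their article does not specify how the weights are initialized. By Corollary 1, any difference between the exact algorithm and the GK algorithm is caused by a nonuniform initialization.

### 7.2 Relation with diagonal weighting schemes

In the methods of Huang et al. (2005) and de Amorim and Makarenkov (2026), the weights are a function of the current partition. This is why those methods terminate, and why their preferences can be read from the dispersions. In (7) the new weights also depend on the old ones. The winner is decided by the initial weights and the within-cluster correlations.

### 7.3 Relation with selection dynamics

For $\beta=1$ and $Kw\ge0$, (4) gives $r=Kw$. Then $T$ is the classical selection equation, with the inverse relative gain array as its fitness matrix. Parts (a) and (b) of Theorem 2 are counterparts, for $\beta>1$, of the theorems of Kingman and of Losert and Akin.

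Part (c) adapts the invariant cone argument of stable manifold theory. The proofs of Mehta et al. (2015) and Panageas et al. (2019) use maps that are local diffeomorphisms up to the boundary. Ours are not: already for $\Phi=I$ we have $F(w)=w^p$. The square-root coordinates and the bound (8) replace that hypothesis.

## 8 Conclusion

When power weights are combined with a learned matrix of fixed determinant, they follow a winner-take-all process driven by the relative gain array. With cluster-specific weights, this process generically prevents the hard partition from stabilizing. With shared weights, it favours uncorrelated features, and the diagonal of the inverse relative gain array determines how much noise it tolerates.

Several questions remain. We have not proved fixation for $d\ge3$ when the memberships keep changing. Theorem 5 assumes concordance and exactly equal scatter matrices, and it does not describe the run after the true partition is lost. Other choices of $h$ and $g$, including the exponential dissimilarity, require a separate analysis.

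## Appendix

We construct regular runs of the hard local version that never stabilize. Take $d=c=2$ and $\rho_1=\rho_2=1$. Fix four points with mean zero and covariance

$$\Omega=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

Let $n_0$ be a large multiple of $4$. Let $\mathcal X_1$ consist of $n_0/4$ copies of these points, translated by $\sqrt{n_0+1}\,\mathbf 1$. The data are $\mathcal X_1$, $\mathcal X_2=-\mathcal X_1$ and the origin.

Let $\mathcal P_j$ be the partition into $\mathcal X_1$ and $\mathcal X_2$ in which the origin joins cluster $j$. In $\mathcal P_j$, cluster $j$ has scatter matrix $n_0(\Omega+\mathbf 1\mathbf 1^T)$ and correlation $3/4$. The other cluster has scatter matrix $n_0\Omega$ and correlation $1/2$. Put

$$\sigma_t=\beta\log\big(P(w_1^{(t-1)})/P(w_2^{(t-1)})\big).$$

Suppose that the partition at iteration $t$ is $\mathcal P_1$ or $\mathcal P_2$. By (11) and $\Phi\hat r\ge0$, the ratio of the two entries of each gain lies in $[1/4,4]$. By (6) and (7), the eigenvalues of $A_j^{(t)}$ are then within absolute constant factors of $P(w_j^{(t-1)})^\beta$.

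A point of $\mathcal X_j$ is at Euclidean distance $O(1)$ from its own centre and of order $\sqrt{n_0}$ from the other. The origin is at distance of order $\sqrt{n_0}$ from both. So there is an absolute constant $C_0\ge1$ such that, for large $n_0$, the following hold at iteration $t+1$:

- the origin joins cluster 2 if $\sigma_t>C_0$, and cluster 1 if $\sigma_t<-C_0$;
- no other point moves if $|\sigma_t|\le C_0+2$.

Start from $\mathcal P_1$, with $|\sigma_1|<1$ and both weight vectors close to a vertex. By the first step in the proof of Theorem 4, the weights remain close to it. By (11), the increment $\sigma_{t+1}-\sigma_t$ is then close to $\log(9/4)$ under $\mathcal P_1$ and to $-\log(9/4)$ under $\mathcal P_2$. Its absolute value thus lies in $(1/2,1)$.

We show by induction that $|\sigma_t|\le C_0+2$ and that the partition is always $\mathcal P_1$ or $\mathcal P_2$. This holds for $t=1,2$. If $\sigma_{t-1}\le C_0$, then $\sigma_{t+1}\le C_0+2$. Otherwise the partition at iteration $t$ is $\mathcal P_2$, and $\sigma_{t+1}<\sigma_t$. The lower bound is symmetric.

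The run is therefore regular. Its partition cannot be eventually constant, since $\sigma_t$ would then be unbounded. All these estimates persist under small perturbations of the data, with slightly relaxed constants. So the behaviour occurs on an open set of data sets and initial weights.
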